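# The Number of Directed Graphs of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the directed graphs on which the simplex algorithm moves. For fixed $d\ge2$ and $n\to\infty$, linear programs with $d$ variables and $n$ constraints have

$$n^{\left((d+1)(\lfloor d/2\rfloor-1)+o(1)\right)n}$$

non-isomorphic directed graphs. The same formula counts the combinatorial types of $d$-polytopes with $n$ vertices. For every $d\ge4$ this improves both the lower and the upper bounds known for polytopes. We also determine the logarithm of the number of directed graphs, up to an absolute constant factor, whenever $d\ge4$ and $n-d\ge4$.

## 1 Introduction

The objective function of a linear program directs the edges of its feasible polyhedron, and a simplex algorithm follows a path in the resulting directed graph. Kalai's subexponential algorithm [11] works in a combinatorial setting much wider than linear programming. Geometry returns in his concluding Remark 7. There he observes that, by the Milnor–Thom theorem, programs with $d$ variables and $n$ constraints have at most $2^{P(d,n)}$ directed graphs, for some polynomial $P$. He deduces that subexponential arithmetic circuits can solve these programs without randomness. In this paper we determine how far this count can be improved.

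We use Kalai's directed graph. It has an additional vertex $\infty$ if the program is unbounded, and an edge on which the objective is constant receives no direction. Let $D(d,n)$ be the number of isomorphism classes of these graphs, over all programs with $d$ variables and $n$ inequality constraints. Degenerate programs are included. Logarithms are natural.

**Theorem 1** *For fixed $d\ge2$ and $n\to\infty$,*
$$\log D(d,n)=(d+1)(\lfloor d/2\rfloor-1)\,n\log n+O(n\log\log n).\tag{1}$$
*For fixed $m\ge1$ and $n\to\infty$,*
$$\log D(n-m,n)=(m^2-1)\,n\log n+O(n\log\log n).\tag{2}$$
*For all $d,n$ with $m=\min\{d,n-d\}\ge4$, with absolute implied constants,*
$$\log D(d,n)=\Theta\big(m^2n\log(n/m)\big).\tag{3}$$

Relation (1) is the main result. Its proof also determines the growth rate in an older counting problem.

**Theorem 2** *For fixed $d\ge2$ and $n\to\infty$, the logarithm of the number of combinatorial types of $d$-polytopes with $n$ facets equals the right side of (1). The same is true for simple polytopes.*

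By duality, Theorem 2 also counts polytopes, and simplicial polytopes, with $n$ vertices.

Earlier results are usually stated for labelled polytopes, in the form $(n!)^{e+o(1)}$. Goodman and Pollack [9] brought real algebraic geometry to the problem and obtained an upper bound with $e$ quadratic in $d$. Alon [1] proved the upper bound $e=d^2$ for all polytopes. Constructions were given by Shemer [18], by Alon [1] with $e=d/4$, and by Padrol [16] with $e=\lfloor d/2\rfloor$. The best one we know of is due to Padrol, Philippe and Santos [17] and has $e=d-2$. A polytope of fixed dimension has only polynomially many automorphisms, so by Theorem 2 the true value is $e=(d+1)\lfloor d/2\rfloor-d$.

| $d$ | 4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|
| lower bound [17] | 2 | 3 | 4 | 5 | 8 |
| **true value of $e$** | **6** | **7** | **15** | **17** | **45** |
| upper bound [1] | 16 | 25 | 36 | 49 | 100 |

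The closest work on directed graphs concerns cubes. Develin [7] showed that linear programs induce at most $2^{O(d^3)}$ orientations of the $d$-cube. A construction of Foniok, Gärtner, Klaus and Sprecher [8] gives $2^{\Omega(d^3)}$, which is the lower bound in (3) for $n=2d$. Relation (2) is a close relative of the count of point configurations in [1, 9]. The upper bounds in (2) and (3) use the method of those papers.

The exponent in (1) arises as follows. Put $r=\lfloor d/2\rfloor$. A polytope with $n$ facets has $O(n^r)$ vertices, so a typical constraint interacts with at most about $n^{r-1}$ of them. There are about $n^r$ choices for its rough position. After that, each of its $d$ degrees of freedom has about $n^{r-1}$ distinguishable values. This gives $n^{r+(r-1)d}$ choices per constraint, and forgetting the labels removes a factor of $n$.

Section 2 realizes all these choices at once, and Section 3 shows that there are essentially no others. Section 4 proves (2) and (3).

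We use three known facts.

**(A)** Every isomorphism between the graphs of two simple polytopes extends to their face lattices [3, 10].

**(B)** A list of $M$ real polynomials of degree at most $\delta$ in $k$ variables, where $M\ge k\ge2$, takes at most $(50\delta M/k)^k$ sign vectors in $\{-,0,+\}^M$. See Warren [19] and, for this form, [13, Section 6.2]. Shorter lists can be padded.

**(C)** For fixed $d$, a $d$-polytope with $n$ facets has $O(n^r)$ complete flags of faces [15, 2]. Hence its pulling triangulation has $O(n^r)$ simplices. This triangulation adds no vertices and depends only on the face lattice and an ordering of the vertices. The face lattice has $O(n^r)$ automorphisms, since they act freely on the complete flags.

## 2 How to get many polytopes: the construction

Fix $d\ge4$, so that $r\ge2$. (The lower bounds are trivial for $d=2,3$.) We start from a product of polygons with $o(n)$ facets and add almost $n$ constraints. The parts they cut off may overlap heavily. However, each constraint will have $d$ private sets of vertices that record its position.

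**The frame.** Put
$$s=\lfloor\log n\rfloor,\qquad L=\left\lfloor\frac{n-2}{s^r+3rs}\right\rfloor,\qquad N=s^rL,\qquad K=L^{r-1}.$$
Then $N=n-O(n/\log n)$ and $\log L=\log n-O(\log\log n)$. The number $\varepsilon>0$ will be sufficiently small in terms of $n$.

For each integer $h\in[s]$ choose $2L$ distinct numbers in $(h+\frac14,h+\frac12)$, called *marks*. Divide them into $L$ pairs of consecutive marks, the *pairs of $h$*. For $j\in[r]$ put
$$C_j(h)=\{h+\varepsilon^jl:\ l\in[L]\}.$$
Let $T_j$ consist of all the marks and all elements of the sets $C_j(h)$. Let $\Pi_j$ be the polygon with the $3sL$ vertices $(t,t^2)$, $t\in T_j$. An affine function on $\Pi_j$ corresponds to a polynomial of degree at most two in $t$.

Let $Q=\Pi_1\times\dots\times\Pi_r$. If $d$ is odd, include one more factor $[0,1]$, with coordinate $z$. Then $Q$ is a simple $d$-polytope with at most $n-N$ facets. We denote its vertices by $(t_1,\dots,t_r)$, together with $z\in\{0,1\}$ in the odd case.

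A *site* is given by a vector $\sigma\in[s]^r$, an index $j\in[r]$ and a pair $\{\alpha,\beta\}$ of $\sigma_j$. It consists of the vertices with
$$t_j\in\{\alpha,\beta\},\qquad t_i\in C_i(\sigma_i)\quad\text{for all }i\ne j.$$
Different sites are disjoint. Fixing $t_j$, and $z$ if present, divides a site into *packets* of $K$ vertices. A packet induces a connected subgraph of the graph of $Q$, and it shrinks to a point as $\varepsilon\to0$. We order each packet lexicographically.

If $d$ is even, all packets are called *recording*. If $d$ is odd, the recording packets are those with $z=0$, together with one fixed packet with $z=1$ in each site of index $j=1$.

**Lemma 3** *Let $\varepsilon$ be sufficiently small. Choose $\sigma\in[s]^r$ and, for each $j$, a pair $\{\alpha_j,\beta_j\}$ of $\sigma_j$. The resulting $r$ sites contain $d$ recording packets. Choose vertices $u_1,\dots,u_d$, one from each of these packets. Then there is an affine function that vanishes at $u_1,\dots,u_d$, decreases strictly along each of the $d$ packets, and is positive on all other sites.*

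**Proof:** Define
$$q_j(t)=\frac{(t-\alpha_j)(t-\beta_j)}{(\sigma_j-\alpha_j)(\sigma_j-\beta_j)},\qquad f=\sum_{j=1}^rq_j(t_j)-(r-1).$$
On the marks we have $q_j\ge0$, with equality only at $\alpha_j$ and $\beta_j$. On the integers we have $q_j\ge1$, with equality only at $\sigma_j$, because $\sigma_j$ is the unique integer nearest to $(\alpha_j+\beta_j)/2$.

The limit point of any packet has one mark and $r-1$ integers among its parameters. Hence $f$ vanishes at the limit points in the $r$ chosen sites, and is positive at the limit points in every other site.

Let $p$ be the point with parameters $\sigma$, and with $z=0$ if $d$ is odd. Then $f(p)=1$. Three points of a parabola are affinely independent, so $p$ and the limit points of the $d$ recording packets form an affine basis of $\mathbb R^d$.

Let $f'$ be the affine function with $f'(p)=1$ and $f'(u_1)=\dots=f'(u_d)=0$. As $\varepsilon\to0$ it tends to $f$, uniformly over the finitely many choices. In particular it is positive on all other sites.

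The derivative of $q_i$ at $\sigma_i$ is negative. So within one of the $d$ packets, increasing $t_i$ decreases $f'$ by at least $c\varepsilon^i$, where $c>0$ does not depend on $\varepsilon$. All later parameters together change $f'$ by $O(\varepsilon^{i+1})$. Thus $f'$ decreases in the lexicographic order. ∎

**The constraints.** For each $\sigma\in[s]^r$ introduce $L$ labelled constraints, and make the following choices.

1. For each $j\in[r]$, choose a bijection between these constraints and the pairs of $\sigma_j$. Every site now has exactly one *owner*, and every constraint owns $r$ sites.
2. In every recording packet, choose a vertex other than the first.

For each constraint take the function $f'$ of Lemma 3 and impose $f'\ge\eta$, with its own small generic $\eta>0$. The resulting polytope $P\subset Q$ is simple. In a recording packet, exactly the vertices before the chosen one survive.

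We claim that the labelled combinatorial type of $P$ determines all the choices. A vertex of $Q$ is named by the $d$ facets through it, so we can see which vertices survive. This determines the choices in step 2.

Next, each recording packet contains an edge of $Q$ from a surviving vertex to a removed one. All new constraints other than the owner hold strictly on this edge. So $P$ has a vertex lying on the $d-1$ facets of that edge and on the facet of the owner. This identifies the owner and determines the choices in step 1.

We have constructed
$$\big((L!)^r(K-1)^{dL}\big)^{s^r}=\exp\big((r+(r-1)d)\,n\log n-O(n\log\log n)\big)$$
labelled types. An unlabelled type accounts for at most $n!$ of them, and
$$r+(r-1)d-1=(d+1)(r-1).$$
By (A), different unlabelled types have non-isomorphic graphs. Choosing a generic objective on each proves the lower bound in (1).

Our polytopes have between $N$ and $n$ facets. To reach exactly $n$, truncate vertices one at a time. A truncation can be undone once the new facet is specified, so this loses a factor of at most $(n+1)n^{n-N}=e^{O(n)}$. This proves the lower bounds in Theorem 2.

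## 3 Why there are no more: the encoding

Fix $d\ge2$. Implied constants in this section depend on $d$. Consider a $d$-polytope $P$ with $n$ facets and a linear function $\phi$. The *type* of $(P,\phi)$ is the face lattice of $P$, with each edge directed by $\phi$ or marked as level. Let $T(d,n)$ be the number of types up to isomorphism.

**Theorem 4** *For fixed $d\ge2$,*
$$\log T(d,n)\le(d+1)(r-1)\,n\log n+O(n\log\log n).$$

This gives the upper bounds in Theorem 2. To obtain the upper bound in (1), consider a feasible polyhedron that has a vertex. Pass to its affine hull and discard redundant constraints. If it is unbounded, add a constraint that makes it bounded and holds strictly at all its vertices. The directed graph is determined by the resulting type and the identity of the added facet. Thus
$$D(d,n)\le O(1)+\sum_{d'=2}^{d}\ \sum_{n'\le n+1}(n'+1)\,T(d',n'),$$
and the coefficient in Theorem 4 is nondecreasing in $d$.

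The bounds in [1, 9] apply (B) to all the roughly $n^{d+1}$ determinants of the constraints. Only about $n^r$ tests matter for any one polytope, but we do not know in advance which ones. We will describe a suitable list of tests first, and then apply (B) to that list.

A *cut* of a finite set $V\subset\mathbb R^d$ is a subset of the form $\{v\in V:a\cdot v>1\}$. The next lemma is a weak form of Matoušek's shallow cutting theorem [12], and we include the short proof.

**Lemma 5** *Let $|V|\le n^d$, and let $\mu$ be a probability measure on $V$. There is a family $\mathcal C$ of $O(n^r\log^2n)$ subsets of $V$ such that every cut $X$ is contained in some $Y\in\mathcal C$ with*
$$\mu(Y)=O\big((\mu(X)+1/n)\log n\big).\tag{4}$$

**Proof:** There are $n^{O(1)}$ cuts. For each power of two $q\le n$, draw $\lceil c\log n\rceil$ independent samples of $q$ points from $\mu$, where $c$ is a large constant. A sample misses $X$ with probability $(1-\mu(X))^q$. By a union bound, we can fix the samples so that:

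- every cut missed by a sample of size $q$ has measure $O((\log n)/q)$;
- every cut of measure at most $1/(2q)$ is missed by some sample of size $q$.

Take a simplex $Z$ whose interior contains the origin and a defining vector $a$ for every cut. For each sample $W$, use (C) to triangulate the polytope
$$\{a\in Z:\ a\cdot v\le1\text{ for all }v\in W\}$$
into $O(n^r)$ simplices. For each simplex, put into $\mathcal C$ the union of the $d+1$ cuts defined by its vertices. These cuts miss $W$, so their union has measure $O((\log n)/q)$. Also put $V$ into $\mathcal C$.

If $\mu(X)>1/2$, take $Y=V$. Otherwise let $q$ be the largest power of two with $q\le n$ and $\mu(X)\le1/(2q)$. Some sample of size $q$ misses $X$, so the defining vector of $X$ lies in one of the simplices for that sample. By convexity, $X$ is contained in the corresponding union. ∎

**Proof of Theorem 4:** Fix a simplex $S$ with the origin in its interior. For each type choose a representative $(P,\phi)$ with $0\in\operatorname{int}P$ and $P\subset\operatorname{int}S$.

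Translate the facet hyperplanes of $P$ by small generic amounts. After rescaling the inequalities, we get a simple polytope
$$P'=\{x:\ a_i\cdot x\le1,\ i\in[n]\}\subset\operatorname{int}S.$$
No point lies on $d+1$ of the facet hyperplanes of $P'$ and $S$.

We first explain how to recover $P$ from $P'$. Each vertex of $P'$ is close to a vertex $v$ of $P$, and we put it in the *cluster* of $v$. Call an edge of $P'$ *short* if its ends are in the same cluster, and *long* otherwise.

Consider a linear function maximized on $P$ only at $v$. The cluster of $v$ consists of the vertices of $P'$ above some level of this function, so it is nonempty and connected. Maximizing the same function over a facet of $P'$ shows that a facet of $P$ contains $v$ exactly when the corresponding facet of $P'$ meets the cluster.

In the same way, the two clusters at the ends of an edge of $P$ have a connected union. They are therefore joined by a long edge, which is parallel to the original edge. So the type of $(P,\phi)$ is determined by the type of $(P',\phi)$ and the list of long edges.

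Now label the constraints by a uniformly random permutation. We encode the labelled type in three stages. The encoding will succeed with probability $1-o(1)$.

**Stage I: a sample.** As in Clarkson and Shor [6], we begin with a random subset of the constraints. Put $\rho=\lceil n/\log n\rceil$, and let $R$ be the simple polytope cut from $S$ by the first $\rho$ constraints. Let $V$ be its vertex set, with each vertex named by the $d$ hyperplanes through it. Record these names and the family of all cuts of $V$.

The cuts are determined by the orientations of the $(d+1)$-tuples in $V\cup\{0\}$. So the whole record is determined by the signs of $n^{O(1)}$ polynomials of bounded degree in $d\rho$ variables. By (B), there are $n^{O(\rho)}=e^{O(n)}$ possible records.

Put $t=(d+1)\log^2n$. A given point that violates more than $t$ constraints lies in $R$ with probability at most
$$(1-t/n)^\rho\le n^{-d-1}.$$
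There are $O(n^d)$ candidates for vertices of $R$. Hence, with probability $1-o(1)$, every $v\in V$ violates at most $t$ constraints. Condition on a choice of the first $\rho$ constraints for which this holds.

**Stage II: rough positions.** For $i>\rho$, let $X_i$ be the cut of $V$ made by constraint $i$. We will record a superset $Y_i$ of $X_i$, and we need every vertex to lie in few of these supersets. For this we use the doubling of weights familiar from Clarkson [5] and from Chazelle and Welzl [4].

Treat $i=\rho+1,\dots,n$ in order. Give each $v\in V$ the weight
$$2^{|\{j:\ \rho<j<i,\ v\in Y_j\}|},$$
and let $\mu_i$ be the corresponding probability measure. Choose a family $\mathcal C_i$ as in Lemma 5. The property required of $\mathcal C_i$ involves only the abstract family of cuts and the weights. We can therefore choose it by a fixed rule from the information already recorded.

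Record the first $Y_i\in\mathcal C_i$ that contains $X_i$ and satisfies (4). Altogether, Stage II has at most $\big(O(n^r\log^2n)\big)^n$ outcomes.

Given the first $i-1$ constraints, the next one is uniform among the remaining $n-i+1$. Each vertex violates at most $t$ of these, so
$$\mathbb E\,\mu_i(X_i)\le\frac t{n-i+1}.$$
By (4), $\mathbb E\sum_i\mu_i(Y_i)=O(\log^4n)$. Thus, with probability $1-o(1)$, this sum is at most $\log^5n$.

Step $i$ multiplies the total weight by $1+\mu_i(Y_i)$, so the final weight is then at most $|V|\exp(\log^5n)$. For large $n$ it follows that
$$\text{every }v\in V\text{ lies in at most }2\log^5n\text{ of the sets }Y_i.\tag{5}$$
Call a labelling *good* if (5) holds.

**Stage III: local tests.** By (C), the record of Stage I determines a triangulation of $R$ with $O(n^r)$ simplices. For each $d$-simplex $\Delta$ of the triangulation, let $I(\Delta)$ consist of

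- the indices $i\le\rho$ whose constraint is tight at a vertex of $\Delta$;
- the indices $i>\rho$ for which $Y_i$ contains a vertex of $\Delta$.

These lists are determined by the first two stages. For a good labelling they have size $O(\log^5n)$. A constraint outside $I(\Delta)$ holds strictly at all vertices of $\Delta$, and hence on all of $\Delta$.

Choose a number $\tau$ larger than the length of every short edge, and smaller than the length of every long edge divided by the number of simplices. This is possible if the initial perturbation was small enough.

The *local hyperplanes* of $\Delta$ are its own facet hyperplanes and those indexed by $I(\Delta)$. A *local point* is the intersection of $d$ local hyperplanes with independent normals. For every $\Delta$, record:

1. which $d$-tuples define local points, and the position of each local point relative to each local hyperplane;
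2. which pairs of local points are at distance more than $\tau$;
3. the signs of the coefficients of $\phi$ in each basis $(a_i)_{i\in B}$ with $B\subset I(\Delta)$.

The simplices cover $P'$, so item 1 determines the vertices of $P'$ as $d$-sets of constraints. Since $P'$ is simple, this gives its face lattice. Item 3 directs its edges.

An edge of $P'$ is long exactly when its intersection with some $\Delta$ has length more than $\tau$. The ends of such an intersection are local points, and item 1 tells us which local points lie on the edge. Thus item 2 identifies the long edges, and the three records determine the labelled type of $(P,\phi)$.

Fix the records of Stages I and II. By Cramer's rule, Stage III is determined by the signs of a fixed list of $n^r\log^{O(1)}n$ polynomials of bounded degree. Their variables are $\tau$ and the coordinates of $a_1,\dots,a_n,\phi$, which makes $dn+d+1$ variables. By (B), Stage III has at most
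$$\big(n^{r-1}\log^{O(1)}n\big)^{dn+d+1}$$
outcomes.

Each type has at least $n!/2$ good labellings. By (C), they give at least $n!/O(n^r)$ different labelled types. Multiplying the counts of the three stages, we obtain
$$T(d,n)\,\frac{n!}{O(n^r)}\le\exp\big((r+(r-1)d)\,n\log n+O(n\log\log n)\big).$$
This proves Theorem 4, and completes the proofs of (1) and Theorem 2. ∎

## 4 When the dimension grows

**Upper bounds.** We may assume that the feasible polyhedron has a vertex. For the program $\max\{c\cdot x:Ax\le b\}$, the directed graph is determined by the signs of the minors of orders $d$ and $d+1$ of
$$\begin{pmatrix}A&b\\c&0\end{pmatrix}.$$
When $m=d$, there are $O(mn)$ variables and $\exp(O(m\log(n/m)))$ minors, of degree at most $m+1$. So (B) gives the upper bound in (3).

When $m=n-d$, use the slacks as variables. The program becomes
$$\max\{\gamma\cdot y:\ My=\beta,\ y\ge0\},$$
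where $M$ is an $m\times n$ matrix of rank $m$. Its directed graph is determined by the signs of the maximal minors of $(M\ \beta)$ and $\binom M\gamma$. The same estimate applies.

For (2), fix $m$. Positive scaling of a column of $\binom M\gamma$ does not change the graph. So we may assume that each column is zero or lies on a facet of $[-1,1]^{m+1}$. Suppose there are $k$ distinct columns. Their multiplicities and their facets can be specified in $e^{O(n)}$ ways, and at most $m(k+1)$ variables remain.

To the minors, add the differences between corresponding entries of any two columns. By (B), these $O(k^{m+1})$ polynomials give at most $e^{O(n)}k^{m^2k}$ sign vectors in all. A sign vector determines the lexicographic order of the columns, so exactly a fraction $1/k!$ of the sign vectors come from sorted columns. Sorting does not change the graph. Summing over $k\le n$ gives the upper bound in (2).

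**Lower bounds.** We use a simpler form of Lemma 3.

**Lemma 6** *For all $g,L\ge1$ there are sets $U_1,\dots,U_g\subset\mathbb R$ of size $2L$ with the following property. The grid $U=U_1\times\dots\times U_g$ has at least $L^{g^2}$ different subsets of the form $\{u:a\cdot u<1\}$, where $a>0$ and no grid point satisfies $a\cdot u=1$.*

**Proof:** Let $U_j=\{\varepsilon^jl,\ 1+\varepsilon^jl:\ l\in[L]\}$. Near each unit vector there is a packet of $L^g$ grid points. Choose one point from each of these $g$ packets, and let $a\cdot u=1$ be the hyperplane through them.

As $\varepsilon\to0$, the vector $a$ tends to $(1,\dots,1)$. So $a\cdot u$ increases strictly in the lexicographic order on each packet, and the set $\{u:a\cdot u\le1\}$ determines the chosen points. Finally, shrink $a$ slightly. ∎

Choose $N$ of these subsets, with repetitions allowed, and let $a_1,\dots,a_N$ be their vectors. There are two ways to store them in a linear program.

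*In the variables.* For a generic $b>0$, maximize $\sum_{j}\sum_{t\in U_j}t\,x_{jt}+\sum_iz_i$ subject to
$$\sum_{t\in U_j}x_{jt}+\sum_{i=1}^Na_{ij}z_i=b_j\quad(j\in[g]),\qquad x,z\ge0.$$
The feasible region is a simple polytope. Each $u\in U$ gives a vertex with basic variables $x_{ju_j}$. At this vertex, the edge on which $z_i$ enters is improving exactly when $a_i\cdot u<1$. A small perturbation of the objective preserves these directions and removes any level edges. By (A),
$$D(n'-g,n')\ge L^{g^2N}/n'!\,,\qquad n'=2gL+N.\tag{6}$$
Taking $g=m$, $L=\lfloor n/\log n\rfloor$ and $N=n-2mL$ proves the lower bound in (2).

*In the constraints.* Let $L\ge2$ and $N\ge3$. Take the product of the $g$ polygons $\operatorname{conv}\{(t,t^2):t\in U_j\}$ with an $N$-gon whose vertices are $w_1,\dots,w_N$. Write $u$ for the vector of first coordinates in the $g$ polygons, and $w$ for the point in the $N$-gon.

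Let $\ell_i$ be an affine function on the $N$-gon that vanishes at $w_i$ and is positive elsewhere. For small $\eta>0$, the constraint
$$\ell_i(w)\ge\eta(1-a_i\cdot u)$$
removes exactly the vertices $(u,w_i)$ with $a_i\cdot u<1$. Add all $N$ constraints, and perturb them to make the polytope simple. The surviving vertices determine the $N$ subsets. By (A),
$$D(2g+2,n')\ge L^{g^2N}/n'!\,,\qquad n'=2gL+2N.\tag{7}$$

The function $D$ is nondecreasing in each of the two parameters $d$ and $n-d$. Indeed, we can add a redundant constraint, or a new nonnegative variable with negative cost, without changing the graph.

To prove (3) for large $m$, take
$$g=\lfloor m/8\rfloor,\qquad L=\lfloor n/m\rfloor\ge2,\qquad N=\lfloor n/8\rfloor.$$
In both constructions $n'\le n/2$. Use (6) if $m=n-d$, and (7) if $m=d$. By monotonicity,
$$\log D(d,n)\ge g^2N\log L-n\log n.$$
Since $\log n\le(1+\log_2m)\log(n/m)$, the right side is $\Omega(m^2n\log(n/m))$ once $m$ exceeds an absolute constant $m_0$.

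For $4\le m\le m_0$, relations (1) and (2) give the lower bound for all but finitely many pairs $(d,n)$. For those pairs, $D(d,n)\ge2$ suffices. This completes the proof of Theorem 1. ∎

## 5 Open Problems

1. Can the error term in (1) be reduced to $O(n)$?
2. What is the exponent for neighborly polytopes? The duals of the polytopes in Section 2 need not be neighborly.
3. In fixed dimension, how many directed graphs can come from linear programs whose feasible polytopes all have the same combinatorial type?
4. Does $d^{-3}\log D(d,2d)$ converge, and to what limit?

## 6 Concluding Remarks

1. Relation (3) gives the best order of the exponent in Kalai's remark. In particular, a polynomial $P(d,n)$ of total degree three suffices, and none of lower degree does. This is a limit on the counting step in his argument. It gives no lower bound on the size of arithmetic circuits.

2. The primal algorithm of [11] and the dual algorithm analysed by Matoušek, Sharir and Welzl [14] are closely related, but the primal and dual graphs carry different amounts of information. With $k$ variables, the coefficient of $n\log n$ is $k^2/2+O(k)$. With codimension $k$, it is $k^2-1$. In the first case only $O(n^{\lfloor k/2\rfloor})$ bases of a nondegenerate program can be feasible. In the second, a constant fraction of all bases can be.
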